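\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\dmu}{\,\mathrm{d}\mu}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{On attaining the volume sampling bound\\ with linearly many snapshots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every square integrable function $f$ with values in a Hilbert space has $k$ point samples whose span approximates $f$ within a factor $\sqrt{k+1}$ of the best $k$-dimensional subspace. Kressner, Ni and Uschmajew (\textit{J.~Complexity}, 86:101887, 2025), who proved this, asked for an efficient way of finding such samples and identified discretization as an obstacle. We show that $O(k)$ evaluations of $f$ suffice. If projections onto computed samples are available, as for kernels and matrices, the sharp factor $\sqrt{k+1}$ is attained in mean square without any loss. If only a reduced model with an error estimator of quality $\kappa$ is available, as for parametric partial differential equations, we attain $(1+\eps)\sqrt{k+1}$, together with the corresponding oversampling bounds, from $O(\kappa^2k/\eps^2)$ evaluations. The order $\kappa^2 k$ is optimal for these bounds. Without a reduced model, $N$ evaluations lead to an additional squared error of order $k/N$, which is also optimal. All three procedures are stable under discretization, and none requires an assumption on the singular values of $f$.
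\end{abstract}

\section{Introduction}

Consider a probability space $(\Omega,\mathcal A,\mu)$, a real separable Hilbert space $\cH$ and a function $f\in L^2(\Omega;\cH)$. We write $\|\cdot\|$ for the norm of $\cH$ and $\|\cdot\|_2$ for the $L^2$ norm of a scalar or vector-valued function. The smallest error that a subspace of dimension $k$ can achieve is the average Kolmogorov width
\[
d_k(f)=\inf\{\|f-P_{\cU}f\|_2 : \cU\subset\cH,\ \dim\cU\le k\},
\]
where $P_\cU$ is the orthogonal projection. Reduced basis methods~\cite{HRS} and Nystr\"om approximations~\cite{CETW} work with subspaces spanned by values $f(y)$, called \emph{snapshots}. A finite set $Y\subset\Omega$ gives the squared error
\[
\err_f(Y)=\int_\Omega \dist\big(f(y),\Span f(Y)\big)^2\dmu(y).
\]

The existence of good sets $Y$ is well understood. Kressner, Ni and Uschmajew~\cite{KNU}, extending a theorem of Deshpande et al.~\cite{DRVW} on matrices, showed that
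\begin{equation}\label{eq:KNU}
\E\,\err_f(Y)\le (k+1)\,d_k(f)^2
\end{equation}
under \emph{volume sampling}, that is, when $k$ points are drawn with a joint density proportional to the Gram determinant of their snapshots. In general no choice of $k$ points gives a smaller factor~\cite{DRVW}. For matrices, Guruswami and Sinop~\cite{GS} replaced the right-hand side by the square of
\[
D_k(f)=\min_{0\le j\le k}\sqrt{\frac{k+1}{k+1-j}}\;d_j(f)\ \le\ \sqrt{k+1}\,d_k(f).
\]
Counterparts for the supremum norm are due to Binev et al.~\cite{Binev} and to Neumayer and Ullrich~\cite{NU}.

Finding such a set is a different matter. Each snapshot may require the solution of a partial differential equation, and greedy selection can lose a factor exponential in $k$~\cite{Binev}. Moreover, one only ever computes with a discretization of the function of interest, and $\err_f(Y)$ is not continuous in $f$. The design of an efficient procedure that attains~\eqref{eq:KNU}, at least approximately, is posed as an open problem in~\cite{KNU}. We solve this problem with a number of snapshots of optimal order.

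\paragraph*{Access to the function}
Fix $k\ge1$. A \emph{selection procedure} is a randomized algorithm that computes snapshots at points of its choice and returns a set $Y$ of at most $k$ of these points. It may be guided by a \emph{reduced model with constant} $\kappa\ge1$. By this we mean that, for every finite set $Z$ of points with known snapshots, we are given measurable functions $f_Z:\Omega\to\Span f(Z)$ and $\Delta_Z:\Omega\to[0,\infty)$ such that
\begin{equation}\label{eq:model}
\|f(y)-f_Z(y)\|\le\Delta_Z(y)\le\kappa\,\dist\big(f(y),\Span f(Z)\big)\qquad\text{for all }y\in\Omega .
\end{equation}
The constant $\kappa$ is known to the procedure.

This is the usual setting of certified reduced basis methods. Suppose that $f(y)$ solves a linear equation whose operator has all its singular values in $[\sigma_-,\sigma_+]$, with $\sigma_->0$. Then the minimal residual solution $f_Z$ and its residual norm divided by $\sigma_-$ satisfy~\eqref{eq:model} with $\kappa=\sigma_+/\sigma_-$. The case $\kappa=1$ means that $f_Z$ is the orthogonal projection and $\Delta_Z$ is its error. It occurs whenever the kernel $\langle f(y),f(y')\rangle$ can be evaluated.

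The cost of a procedure is the number of snapshots it computes. We do not count the work of integrating, or sampling from, functions built from the reduced model and the known snapshots. Corollary~\ref{cor:training} below replaces these operations by finite sums.

\paragraph*{Main results}
In the following statements the procedure sees only $f$, while $g\in L^2(\Omega;\cH)$ is arbitrary. One may think of $g$ as the exact solution map and of $f$ as its discretization. The letter $C$ denotes an absolute constant.

\begin{theorem}\label{thm:main}
Let $f\in L^2(\Omega;\cH)$ have a reduced model with constant $\kappa$.
\begin{itemize}
\item[\upshape(i)] If $\kappa=1$, there is a selection procedure that computes at most $Ck$ snapshots and satisfies, for every $g$,
\[
\big(\E\,\err_g(Y)\big)^{1/2}\le\sqrt{k+1}\,\big(d_k(f)+\|f-g\|_2\big).
\]
\item[\upshape(ii)] For every $\kappa\ge1$ and $0<\eps\le1$, there is a selection procedure that computes at most $C\kappa^2k/\eps^2$ snapshots on average and satisfies, for every $g$,
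\[
\big(\E\,\err_g(Y)\big)^{1/2}\le(1+\eps)\big(D_k(f)+\sqrt{k+1}\,\|f-g\|_2\big).
\]
\end{itemize}
\end{theorem}

For $g=f$, part~(i) is exactly~\eqref{eq:KNU}. Since $d_k(f)\le d_k(g)+\|f-g\|_2$, it also bounds the error for $g$ by $\sqrt{k+1}\,(d_k(g)+2\|f-g\|_2)$. Thus the discontinuity of $\err_f(Y)$ does no harm in the mean.

Our second result needs no reduced model. Its procedure is the simplest conceivable one.

\begin{theorem}\label{thm:iid}
Let $N\ge k$. Draw $N$ independent points from $\mu$ and select $k$ of them by volume sampling of their snapshots, as defined in Section~\ref{sec:pool}. Then, for every bounded $g$,
\[
\E\,\err_g(Y)\le\big(D_k(f)+\sqrt{k+1}\,\|f-g\|_2\big)^2+\frac{k}{N+1}\,\|g\|_\infty^2 .
\]
\end{theorem}

The order $k$ in Theorem~\ref{thm:main}(i) is clearly optimal. So are the orders $\kappa^2k$ and $k/N$.

\begin{theorem}\label{thm:lower}
Let $N\ge k$ be an integer, and consider a selection procedure that computes at most $N$ snapshots on average for every input.
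\begin{itemize}
\item[\upshape(i)] If it satisfies the bound of Theorem~\ref{thm:main}(ii) with $\eps=1$ for all reduced models with constant $\kappa$, then $N\ge\kappa^2k/512$.
\item[\upshape(ii)] If it uses no reduced model, then there is a function $f$ with $\|f\|_\infty=1$ and $d_k(f)=0$ for which $\E\,\err_f(Y)\ge k/(32N)$.
\end{itemize}
\end{theorem}

The constant $C$ produced by our proofs is large, and we have not tried to reduce it. We do not know whether $\eps=0$ can be reached at linear cost when $\kappa>1$.

\paragraph*{Finite-dimensional setting}
For matrices, Theorem~\ref{thm:main}(i) gives the optimal constant at the asymptotic cost of a partial pivoted Cholesky or QR factorization.

\begin{corollary}\label{cor:matrix}
Let $A\in\R^{n\times n}$ be positive semidefinite. There is a randomized algorithm that reads the diagonal and $O(k)$ columns of $A$ and returns a set $J$ of at most $k$ indices with
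\[
\E\,\tr\big(A-A_{:,J}A_{J,J}^{+}A_{J,:}\big)\le(k+1)\sum_{j>k}\lambda_j(A).
\]
It uses $O(nk^2)$ operations and one singular value decomposition of order $O(k)$. Applied to $A=B^TB$ with $B\in\R^{m\times n}$ and $k\le m$, it uses $O(mnk)$ operations and finds at most $k$ columns of $B$ whose expected squared Frobenius projection error is at most $(k+1)\sum_{j>k}\sigma_j(B)^2$.
\end{corollary}

Algorithms for column selection are surveyed in~\cite{EKN}. Those in~\cite{DR,GS} attain the factor $k+1$ but use spectral information on the whole matrix. The exact sampler of~\cite{CDV} avoids this, at a cost of high polynomial degree in $k$. Markov chains approximate volume sampling to within $\eps$ in total variation. They use polynomially many exchange steps on continuous domains~\cite{RO} and $O(k\log(k/\eps))$ steps on finite ones~\cite{ALOVV}. Such a bound by itself leaves an additive error $\eps\|f\|_2^2$.

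The closest results to Theorem~\ref{thm:main}(i) are those of Osinsky~\cite{Osinsky} and of Cortinovis and Kressner~\cite{CK}. They convert any approximation of rank $k$ into a choice of $k$ columns and lose a factor $\sqrt{k+1}$ in the process. These bounds give~\eqref{eq:KNU} when the exact singular vectors are supplied. With approximate singular vectors they give $(1+\eps)\sqrt{k+1}$, at a cost that grows as $\eps\to0$. When they are applied to the reduced solution $f_Z$, the resulting bound contains a factor of order $\kappa$.

\paragraph*{Outline of the proofs}
For Theorem~\ref{thm:main}(i) we run adaptive sampling~\cite{DV,CETW}, discard its points, and draw $k$ new ones from the determinantal distribution used in~\cite{CK}. The new observation is that the loss from using inexact singular functions and the slack in the interpolation bound are governed by the same spectral sum. After $O(k)$ steps the slack is the larger of the two.

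For Theorems~\ref{thm:main}(ii) and~\ref{thm:iid} we apply volume sampling to a small random pool. Pools are used in~\cite{CDV,DWH} to reproduce a determinantal distribution exactly, and they have at least quadratic size in $k$ there. We only reproduce the error bound, and a leave-one-out identity shows that linear size is enough for that.

\paragraph*{Conventions}
We fix measurable representatives of $f$ and $g$ and assume that the reduced model depends measurably on $Z$. All points are drawn from distributions that are absolutely continuous with respect to $\mu$, so null sets play no role.

Let $f=\sum_j\sqrt{\lambda_j}\,u_jv_j$, with $\lambda_1\ge\lambda_2\ge\cdots$, be the Schmidt decomposition~\cite[Theorem~2]{KNU}. Almost every snapshot lies in the closed span of the $u_j$. We write $P_j$ for the projection onto $\Span\{u_i:i\le j\}$ and set
\[
\tau=d_k(f)^2=\sum_{j>k}\lambda_j .
\]
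The $\lambda_j$ are the eigenvalues of the operator $\Sigma=\int f\otimes f\dmu$ on $\cH$. They are also the eigenvalues of the operator $K_f$ on $L^2(\Omega)$ with kernel $\langle f(y),f(y')\rangle$. Its eigenfunctions are the $v_j$, and $\langle v,K_fv\rangle=\|\int vf\dmu\|^2$.

\section{Adaptive sampling}\label{sec:adaptive}

Given points $y_1,\dots,y_t$, let $r_t(y)$ be the component of $f(y)$ orthogonal to their snapshots, and let $\err_t=\|r_t\|_2^2$. \emph{Adaptive sampling}, also known as randomly pivoted Cholesky, draws $y_{t+1}$ with density $\|r_t(y)\|^2/\err_t$. If $\err_t=0$, it stops, and all later residuals are zero. Almost surely this happens exactly when $t=\rank f$.

A reduced model allows us to carry out a step exactly. With $Z=\{y_1,\dots,y_t\}$, propose $y$ with density $\Delta_Z^2/\|\Delta_Z\|_2^2$, compute $f(y)$, and accept with probability $\|r_t(y)\|^2/\Delta_Z(y)^2$. By~\eqref{eq:model}, a step costs at most $\kappa^2$ snapshots on average, and exactly one if $\kappa=1$.

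We need to know that $O(k)$ steps bring $\err_t$ within a constant factor of $\tau$, in the sense of second moments. The bounds in~\cite{DV,CETW} are not linear in $k$ in the worst case. We therefore include a proof, without claiming priority for this auxiliary fact. It rests on a Gaussian integration by parts.

\begin{lemma}\label{lem:gauss}
For $\chi\in L^1(\Omega;\R^n)$ and a standard Gaussian vector $\xi\in\R^n$, let
\[
F(\chi)=\E\exp\int_\Omega|\langle\xi,\chi(y)\rangle|\dmu(y).
\]
If $\chi(y)\ne0$, let $\chi^y$ be the function obtained by projecting all values of $\chi$ onto $\chi(y)^\perp$. Then $1\le F(\chi^y)\le F(\chi)$, and for every $\zeta\in\R^n$,
\[
\int_{\{\chi\ne0\}}\frac{\langle\zeta,\chi(y)\rangle^2}{\|\chi(y)\|}\,F(\chi^y)\dmu(y)\le\sqrt{\pi/2}\;\|\zeta\|^2F(\chi).
\]
\end{lemma}

\begin{proof}
The expression under the expectation is a convex function of $\xi$ and is at least one. The first claim follows from Jensen's inequality, applied to the component of $\xi$ along $\chi(y)$.

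For the second claim, restrict all integrals to $\{\chi\neq0\}$. Put $\bar\chi=\chi/\|\chi\|$, $\omega_\delta(t)=\sqrt{t^2+\delta^2}$ and
\[
\Psi_\delta(x)=\int\|\chi(y)\|\,\omega_\delta(\langle x,\bar\chi(y)\rangle)\dmu(y)-\tfrac12\|x\|^2 .
\]
For $\delta>0$, integration by parts gives $\int(\partial_\zeta^2\Psi_\delta)e^{\Psi_\delta}\,\mathrm dx=-\int(\partial_\zeta\Psi_\delta)^2e^{\Psi_\delta}\,\mathrm dx\le0$. Writing out the second derivative and using $\Psi_\delta\ge\Psi_0$, we obtain
\[
\int\frac{\langle\zeta,\chi(y)\rangle^2}{\|\chi(y)\|}\int_{\R^n}\omega_\delta''(\langle x,\bar\chi(y)\rangle)\,e^{\Psi_0(x)}\,\mathrm dx\dmu(y)\le\|\zeta\|^2\int_{\R^n}e^{\Psi_\delta}\,\mathrm dx .
\]
As $\delta\to0$, the integral on the right tends to $(2\pi)^{n/2}F(\chi)$. The functions $\omega_\delta''/2$ form an approximate identity, and the one-dimensional marginals of $e^{\Psi_0}$ are bounded and continuous. Hence the inner integral on the left tends to
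\[
2\int_{\chi(y)^\perp}e^{\Psi_0}=2(2\pi)^{(n-1)/2}F(\chi^y).
\]
Fatou's lemma completes the proof.
\end{proof}

\begin{lemma}\label{lem:adaptive}
With $c_0=210$, adaptive sampling satisfies $\E\,\err_{7k}^2\le c_0^2\tau^2$.
\end{lemma}

\begin{proof}
If $\tau=0$, the process stops after at most $k$ steps. So let $\tau>0$ and $T=7k$.

We first reduce to finite dimension. Let $G(\mathbf y)$ be the Gram matrix of the snapshots at $\mathbf y\in\Omega^T$. Then $\E\,\err_T^2$ is the integral of $\err_T^2\det G/(\err_0\cdots\err_{T-1})$ over the set where $\det G>0$ and $\err_T>0$. Almost everywhere on this set, the corresponding integrands for $P_nf$ converge to that for $f$ as $n\to\infty$. By Fatou's lemma and $d_k(P_nf)\le d_k(f)$, we may assume that $\cH=\R^n$.

Fix $\theta\ge1$ and define
\[
s=\frac{\theta\tau}{k},\qquad \psi=(\Sigma+sI)^{-1/2}f,\qquad D=P_k+\theta^{-1/2}(I-P_k),\qquad a(y)=\|D^{-1}\psi(y)\|^2 .
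\]
Then $\int\|\psi\|^2\dmu\le\int a\dmu\le k+\theta\tau/s=2k$. Let $\psi_t(y)$ be the component of $\psi(y)$ orthogonal to $\psi(y_1),\dots,\psi(y_t)$, and set
\[
F_t=F(\sqrt a\,\psi_t),\qquad X_{t+1}=\frac{\sqrt{a(y_{t+1})}}{\|\psi_t(y_{t+1})\|}.
\]
We establish three estimates.

First, the matrix $M=\int\psi\psi^T\dmu$ satisfies $M\preceq I$ and $\tr M\le2k$. From $\sqrt a\,|\langle\xi,\psi\rangle|\le a+\langle\xi,\psi\rangle^2/4$ we get
\begin{equation}\label{eq:F0}
F_0\le e^{2k}\det(I-M/2)^{-1/2}\le e^{3k}.
\end{equation}

Second, suppose that $T$ steps are taken. Then $(X_1\cdots X_T)^{-1}$ is the volume spanned by the vectors $\psi(y_t)/\sqrt{a(y_t)}$. These are images of unit vectors under $D$, so the volume is at most the product of the $T$ largest singular values of $D$. That is,
\begin{equation}\label{eq:vol}
X_1\cdots X_T\ge\theta^{(T-k)/2}=\theta^{3k}.
\end{equation}

Third, we claim that
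\begin{equation}\label{eq:step}
\E\big(X_{t+1}F_{t+1}\mid y_1,\dots,y_t\big)\le5F_t\qquad\text{whenever }\err_t>\theta\tau=ks .
\end{equation}
Choose an orthonormal basis $(h_j)$ of $\{f(y_1),\dots,f(y_t)\}^\perp$ with $\langle h_i,\Sigma h_j\rangle=\nu_j\delta_{ij}$. Then $\sum_j\nu_j=\err_t$. The vectors $\zeta_j=(\Sigma+sI)^{1/2}h_j$ are orthogonal to each other and to $\psi(y_1),\dots,\psi(y_t)$. They satisfy $\|\zeta_j\|^2=\nu_j+s$ and
\[
\|r_t(y)\|^2=\sum_j\langle h_j,f(y)\rangle^2=\sum_j\langle\zeta_j,\psi_t(y)\rangle^2 .
\]
With $\chi=\sqrt a\,\psi_t$, the left side of~\eqref{eq:step} therefore equals
\[
\frac1{\err_t}\sum_j\int_{\{\chi\ne0\}}\frac{\langle\zeta_j,\chi(y)\rangle^2}{\|\chi(y)\|}\,F(\chi^y)\dmu(y).
\]
By Lemma~\ref{lem:gauss}, the terms with $\nu_j>s$ contribute at most $\sqrt{\pi/2}\,F_t\sum_j2\nu_j/\err_t=\sqrt{2\pi}\,F_t$. For the other terms put $b=\sum_{\nu_j\le s}\langle\zeta_j,\psi_t\rangle^2$. Then $\int b\dmu\le\err_t$, and Bessel's inequality gives $b\le2s\|\psi_t\|^2$. Their contribution is at most
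\[
\frac{F_t}{\err_t}\int_{\{\chi\ne0\}}\frac{b\sqrt a}{\|\psi_t\|}\dmu
\le\frac{F_t\sqrt{2s}}{\err_t}\int\sqrt{ab}\dmu
\le F_t\sqrt{\frac{4ks}{\err_t}}\le2F_t .
\]
This proves~\eqref{eq:step}.

Since $\err_t$ is nonincreasing, iterating~\eqref{eq:step} gives $\E(\mathbf 1_{\{\err_T>\theta\tau\}}X_1\cdots X_TF_T)\le5^TF_0$. Together with~\eqref{eq:F0}, \eqref{eq:vol} and $F_T\ge1$, this yields
\[
\Prob(\err_T>\theta\tau)\le(5^7e^3/\theta^3)^k\le(120/\theta)^3\qquad\text{for }\theta\ge120 .
\]
Integrating the tail, we find $\E\,\err_T^2\le3\cdot120^2\,\tau^2\le c_0^2\tau^2$.
\end{proof}

Further steps make the residual small in every fixed direction. The following is a variant of estimates in~\cite{DRVW,CETW}.

\begin{lemma}\label{lem:direction}
For every unit vector $v\in L^2(\Omega)$ and all $T,t\ge0$,
\[
\E\big(\langle v,K_{r_{T+t}}v\rangle\mid y_1,\dots,y_T\big)\le\frac{\err_T}{t+1}.
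\]
\end{lemma}

\begin{proof}
We may assume $\err_T>0$. Put $z_i=\int vr_i\dmu$, so that $\langle v,K_{r_i}v\rangle=\|z_i\|^2$. Choosing $y_{i+1}=y$ decreases $\|z_i\|^2$ by $\langle z_i,r_i(y)\rangle^2/\|r_i(y)\|^2$. For $i\ge T$, the mean decrease is thus at least
\[
\frac1{\err_T}\int\langle z_i,r_i\rangle^2\dmu\ge\frac1{\err_T}\Big(\int v\,\langle z_i,r_i\rangle\dmu\Big)^2=\frac{\|z_i\|^4}{\err_T}.
\]
By Jensen's inequality, the conditional means $x_t$ of $\|z_{T+t}\|^2/\err_T$ satisfy $x_{t+1}\le x_t-x_t^2\le x_t/(1+x_t)$. Since $x_0\le1$, it follows that $x_t\le1/(t+1)$.
\end{proof}

\section{Inexact singular functions}

Let $\phi_1,\dots,\phi_k\in L^2(\Omega)$ be orthonormal, let $Q$ be the projection onto their span, and put $\tau_Q=\tr K_f(I-Q)\ge\tau$. By Andr\'eief's identity,
\[
\frac1{k!}\int_{\Omega^k}\det[a_j(y_i)]\det[b_j(y_i)]\,\mathrm d\mu^{\otimes k}=\det[\langle a_i,b_j\rangle],
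\]
the function
\begin{equation}\label{eq:dpp}
(y_1,\dots,y_k)\mapsto\frac1{k!}\big(\det[\phi_j(y_i)]\big)^2
\end{equation}
is a probability density. It depends only on $Q$. Interpolation at points with this density goes back to Ermakov and Zolotukhin~\cite{EZ} and has mean square error at most $(k+1)\tau_Q$; see also~\cite{CK}. Damping the interpolation coefficients improves this bound slightly.

\begin{lemma}\label{lem:damped}
If $Y$ is drawn with density~\eqref{eq:dpp}, then for every $g$,
\[
\big(\E\,\err_g(Y)\big)^{1/2}\le\Lambda(\tau_Q)^{1/2}+\sqrt{k+1}\,\|f-g\|_2,\qquad
\Lambda(x)=x+\sum_{j=1}^k\frac{\lambda_jx}{\lambda_j+x},
\]
where $\Lambda(0)=0$.
\end{lemma}

\begin{proof}
Choose the basis $(\phi_j)$ so that it diagonalizes $QK_fQ$, with eigenvalues $\beta_1\ge\dots\ge\beta_k$. By interlacing, $\beta_j\le\lambda_j$.

For $h\in L^2(\Omega)$, let $\sum_j\hat h_j\phi_j$ be its interpolant on $Y$. By Cramer's rule, $\hat h_j$ is a quotient of two determinants, where the numerator has $h$ in place of $\phi_j$. Andr\'eief's identity gives
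\[
\E\,\hat h_j=\langle h,\phi_j\rangle,\qquad
\E\,\hat h_j^2\le\|h\|_2^2-\sum_{i\ne j}\langle h,\phi_i\rangle^2=\langle h,\phi_j\rangle^2+\|h-Qh\|_2^2 .
\]
The inequality comes from including the set where the denominator vanishes. For $\gamma_j\in[0,1]$, the operator $Lh=\sum_j\gamma_j\hat h_j\phi_j$ therefore satisfies
\begin{equation}\label{eq:damped}
\E\|h-Lh\|_2^2\le\Big(1+\sum_j\gamma_j^2\Big)\|h-Qh\|_2^2+\sum_j(1-\gamma_j)^2\langle h,\phi_j\rangle^2\le(k+1)\|h\|_2^2 .
\end{equation}

Apply $L$ to $\cH$-valued functions coordinatewise. Take $\gamma_j=\beta_j/(\beta_j+\tau_Q)$, or $\gamma_j=1$ if $\tau_Q=0$. Summing the first inequality in~\eqref{eq:damped} over the coordinates of $f$ gives
\[
\E\|f-Lf\|_2^2\le\tau_Q+\sum_j\big(\gamma_j^2\tau_Q+(1-\gamma_j)^2\beta_j\big)\le\Lambda(\tau_Q).
\]
The function $Lg$ takes values in $\Span g(Y)$. The claim follows from Minkowski's inequality and~\eqref{eq:damped}, applied to $g-f$.
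\end{proof}

For $\tau>0$, the slack left by this lemma is
\begin{equation}\label{eq:slack}
(k+1)\tau-\Lambda(\tau)=\tau^2\sum_{j=1}^k\frac1{\lambda_j+\tau}.
\end{equation}
It can be an arbitrarily small fraction of $\tau$. This happens only when there is a large spectral gap, however, and then the singular functions are easy to approximate. The next lemma quantifies this with the same weights $1/(\lambda_j+\tau)$.

\begin{lemma}\label{lem:perturb}
Let $\tau>0$ and $K_f=\tilde K+R$, with $\tilde K$ and $R$ positive semidefinite. If $Q$ is the projection onto $k$ leading eigenfunctions of $\tilde K$, then
\[
\tau_Q-\tau\le4\,(\|R\|+\tau)\sum_{j=1}^k\frac{\langle v_j,Rv_j\rangle}{\lambda_j+\tau}.
\]
\end{lemma}

\begin{proof}
Let $P$ be the projection onto $v_1,\dots,v_k$, so that $\tau_Q-\tau=\tr K_f(P-Q)$. For $j\le k$ put
\[
\rho_j=\langle v_j,Rv_j\rangle,\qquad s_j=\|(I-Q)v_j\|_2,\qquad \delta_j=\lambda_j-\lambda_{k+1}.
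\]
Since $\sum_{j>k}\|Qv_j\|_2^2\le k-\sum_{j\le k}\|Qv_j\|_2^2=\sum_{j\le k}s_j^2$, we have
\begin{equation}\label{eq:below}
\tau_Q-\tau=\sum_{j\le k}\lambda_js_j^2-\sum_{j>k}\lambda_j\|Qv_j\|_2^2\ge\sum_{j\le k}\delta_js_j^2 .
\end{equation}
On the other hand, $\tr\tilde K(P-Q)\le0$ by the choice of $Q$. Hence
\begin{equation}\label{eq:above}
\tau_Q-\tau\le\tr R(P-Q)\le\sum_{j\le k}\big(\rho_j-\langle Qv_j,RQv_j\rangle\big)\le\sum_{j\le k}\min\Big\{\rho_j,\;2s_j\sqrt{\rho_j\|R\|}\Big\}.
\end{equation}
In the last step we used $\rho_j-\langle Qv_j,RQv_j\rangle\le2\langle v_j,R(I-Q)v_j\rangle$ and the Cauchy--Schwarz inequality.

Subtracting~\eqref{eq:below} from twice~\eqref{eq:above} gives $\tau_Q-\tau\le\sum_{j\le k}t_j$, where
\[
t_j=\min\Big\{2\rho_j,\;4s_j\sqrt{\rho_j\|R\|}\Big\}-\delta_js_j^2 .
\]
Clearly $t_j\le2\rho_j$, and completing the square shows that $\delta_jt_j\le4\rho_j\|R\|$. As $\lambda_{k+1}\le\tau$, we conclude that
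\[
(\lambda_j+\tau)t_j=\delta_jt_j+(\lambda_{k+1}+\tau)t_j\le4\rho_j(\|R\|+\tau).\qedhere
\]
\end{proof}

\section{Volume sampling from a pool}\label{sec:pool}

Let $x_1,\dots,x_n\in\cH$, with $n\ge k$, have Gram matrix $G$. For $\eta>0$, \emph{$\eta$-volume sampling} selects a set $S$ of $k$ indices with probability proportional to the principal minor $\det(G+\eta I)_S$. These probabilities are bounded rational functions of $\eta$, and we define the case $\eta=0$ as their limit. It is ordinary volume sampling whenever $\rank G\ge k$.

For $x_i'=x_i$, part~(i) of the next lemma is the bound of~\cite{GS}.

\begin{lemma}\label{lem:finite}
Let $n>k$, and let $S$ be drawn by $\eta$-volume sampling.
\begin{itemize}
\item[\upshape(i)] For all $x_1',\dots,x_n'\in\cH$ and every subspace $\cU$ of dimension at most $j\le k$,
\begin{multline*}
\Big(\E\sum_i\dist\big(x_i',\Span\{x_l':l\in S\}\big)^2\Big)^{1/2}\\
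\le\sqrt{\frac{k+1}{k+1-j}}\Big(n\eta+\sum_i\dist(x_i,\cU)^2\Big)^{1/2}+\sqrt{k+1}\Big(\sum_i\|x_i-x_i'\|^2\Big)^{1/2}.
\end{multline*}
\item[\upshape(ii)] Let $\beta=k/(n-k+1)$. For every $i$ and every $c\in\R^n$,
\[
\Prob(i\in S)\le\beta+2\|c\|^2+\frac{2\beta}{\eta}\Big\|x_i-\sum_lc_lx_l\Big\|^2 .
\]
If $\eta=0$ and $x_i=\sum_lc_lx_l$, this holds without the last term.
\end{itemize}
\end{lemma}

\begin{proof}
It suffices to treat $\eta>0$. The matrix $A=G+\eta I$ is the Gram matrix of the vectors $\hat x_i=(x_i,\sqrt\eta\,\mathbf e_i)\in\cH\oplus\R^n$. Let $\nu_1\ge\dots\ge\nu_n\ge\eta$ be its eigenvalues, and let $e_l=e_l(A)$ be their $l$th elementary symmetric function. Equivalently, $e_l$ is the sum of the principal minors of order $l$.

Ad~(i). For $i\notin S$, let $\sum_{l\in S}c^S_{il}\hat x_l$ be the projection of $\hat x_i$ onto the span of the selected vectors. For a family $h=(h_i)$ of numbers or vectors, define the seminorm
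\[
[h]^2=\E\sum_{i\notin S}\Big\|h_i-\sum_{l\in S}c^S_{il}h_l\Big\|^2 .
\]
The quantity to be bounded is at most $[x']\le[x]+[x'-x]\le[\hat x]+[x'-x]$.

The squared distance of $\hat x_i$ from the selected span is $\det A_{S\cup\{i\}}/\det A_S$, so $[\hat x]^2=(k+1)e_{k+1}/e_k$. Every set of $k+1$ indices contains at least $k+1-j$ indices larger than $j$. Therefore
\[
(k+1-j)\frac{e_{k+1}}{e_k}\le\sum_{l>j}\nu_l\le n\eta+\sum_i\dist(x_i,\cU)^2 .
\]

It remains to prove $[h]^2\le(k+1)\sum_i\|h_i\|^2$, and it suffices to do so for $h\in\R^n$. With $T=S\cup\{i\}$, block inversion gives
\[
h_i-\sum_{l\in S}c_{il}^Sh_l=\frac{(A_T^{-1}h_T)_i}{(A_T^{-1})_{ii}},\qquad \det A_S=(A_T^{-1})_{ii}\det A_T .
\]
By the Cauchy--Schwarz inequality, $(A_T^{-1}h_T)_i^2\le(A_T^{-1})_{ii}\langle h_T,A_T^{-1}h_T\rangle$. Each $T$ arises from $k+1$ pairs $(S,i)$, so
\[
e_k[h]^2\le(k+1)\sum_{|T|=k+1}\langle h_T,A_T^{-1}h_T\rangle\det A_T=(k+1)\big(e_{k+1}(A+h\otimes h)-e_{k+1}(A)\big).
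\]
The last expression is orthogonally invariant. We may thus evaluate the sum over $T$ in an eigenbasis of $A$, where the coefficient of each squared coordinate of $h$ is at most $e_k$. This proves~(i).

Ad~(ii). Let $O$ be an orthogonal matrix of eigenvectors of $A$. The Cauchy--Binet formula gives
\[
\det A_S=\sum_{|J|=k}\det(O_{S,J})^2\prod_{l\in J}\nu_l,\qquad \sum_{S\ni i}\det(O_{S,J})^2=\sum_{l\in J}O_{il}^2 .
\]
Hence $\Prob(i\in S)=\sum_lp_lO_{il}^2$, where
\[
p_l=\frac1{e_k}\sum_{|J|=k,\ J\ni l}\ \prod_{l'\in J}\nu_{l'}\le\min\Big\{1,\;\nu_l\frac{e_{k-1}}{e_k}\Big\}.
\]
Since all eigenvalues are at least $\eta$, we have $ke_k\ge(n-k+1)\eta\,e_{k-1}$. Let $t_l=\beta(\nu_l-\eta)/\eta$ be the eigenvalues of $M=\beta G/\eta$. Then $p_l\le\min\{1,\beta+t_l\}\le\beta+2t_l/(1+t_l)$. The claim follows from
\[
\big(M(I+M)^{-1}\big)_{ii}=\min_{c\in\R^n}\big\{\|c\|^2+\langle\mathbf e_i-c,M(\mathbf e_i-c)\rangle\big\}.\qedhere
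\]
\end{proof}

We now define the \emph{pool procedure}. Its data are an integer $N\ge k$, a probability density $q>0$, a number $\eta\ge0$, and a possibly empty list of fixed points $z_1,\dots,z_p$ with weights $w_l>0$. Draw $y_1,\dots,y_N$ independently with density $q$, and give $y_i$ the weight $1/((N+1)q(y_i))$. Multiply each of the $p+N$ snapshots by the square root of its weight, apply $\eta$-volume sampling, and return the set $Y$ of selected points.

For the analysis, enlarge the family by one more independent point $y_{N+1}$, weighted in the same way, and put $n=p+N+1$. Let $\pi_i$ be the probability that $\eta$-volume sampling from the enlarged family selects the index of $y_i$. It is a function of $y_1,\dots,y_{N+1}$. Write
\[
\|h\|_*^2=\|h\|_2^2+\sum_lw_l\|h(z_l)\|^2,
\]
and for $0\le j\le k$ set
\[
B_j=\sqrt{\frac{k+1}{k+1-j}}\,\big(n\eta+\|f-P_jf\|_*^2\big)^{1/2}+\sqrt{k+1}\,\|f-g\|_* .
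\]
The following argument is a randomized form of the leave-one-out argument for stable compression schemes; see~\cite{HK} and the references therein.

\begin{lemma}\label{lem:pool}
The pool procedure satisfies
\begin{equation}\label{eq:pool}
\E\,\err_g(Y)\le B_j^2+\frac k{N+1}\esssup_{y\in\Omega}\frac{\|g(y)\|^2}{q(y)} .
\end{equation}
If $\pi_i\le\alpha$ almost surely for all $i$, then also $(1-\alpha)\,\E\,\err_g(Y)\le B_j^2$.
\end{lemma}

\begin{proof}
Fix the enlarged family and consider the weighted snapshots of $g$. Perform $\eta$-volume sampling with $y_i$ removed from the family. Let $\ell_i$ be the mean squared distance of the weighted snapshot of $g$ at $y_i$ from the span of the selected snapshots of $g$. Integrating over $y_{N+1}$ shows that $\E\,\ell_{N+1}=\E\,\err_g(Y)/(N+1)$. By exchangeability,
\[
\E\,\err_g(Y)=\E\sum_{i=1}^{N+1}\ell_i .
\]

For $\eta>0$, sampling with $y_i$ removed is the same as sampling from the enlarged family conditioned on not selecting its index. If the index is selected, the distance is zero. So $(1-\pi_i)\ell_i$ is the mean squared distance when we sample from the enlarged family. This identity persists as $\eta\to0$.

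The weighted sum of $\|h\|^2$ over the enlarged family has expectation $\|h\|_*^2$. Lemma~\ref{lem:finite}(i) and Minkowski's inequality therefore give
\[
\E\sum_{i=1}^{N+1}(1-\pi_i)\ell_i\le B_j^2 .
\]
This proves the second assertion. For the first, note that $\sum_i\pi_i\le k$ and $\ell_i\le\|g(y_i)\|^2/((N+1)q(y_i))$.
\end{proof}

The purpose of the fixed points is to keep all $\pi_i$ small, so that no single random point is indispensable. We obtain them from the lower barrier method of Batson, Spielman and Srivastava~\cite{BSS}, in a randomized form due to Dolbeault and Chkifa~\cite{DC}. We include the short proof.

\begin{lemma}\label{lem:barrier}
Let $\phi\in L^2(\Omega;\R^m)$ satisfy $\int\phi\phi^T\dmu=I$. One can draw points $z_1,\dots,z_{4m}$ and weights $\omega_l>0$ such that, for every measurable $h\ge0$,
\[
\sum_l\omega_l\phi(z_l)\phi(z_l)^T\succeq I,\qquad \E\sum_l\omega_lh(z_l)\le4\int h\dmu .
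\]
\end{lemma}

\begin{proof}
We maintain a positive definite matrix $A$ with $\tr A^{-1}=1$, starting from $A=mI$. In particular $A\succeq I$. Put $M=(A-\frac12I)^{-1}$ and
\[
b(y)=\frac{\phi(y)^TM^2\phi(y)}{\tr M-1}-\phi(y)^TM\phi(y).
\]
Let $t=\tr A^{-1}M$. From $M=A^{-1}+\frac12A^{-1}M$ we get $\tr M=1+t/2$. By the same identity and the Cauchy--Schwarz inequality, $\tr M^2=t+\frac12\tr A^{-1}M^2\ge t+t^2/2$. Hence $\int b\dmu\ge1+t/2\ge1$.

Draw $z$ with density proportional to $\max\{b,0\}$ and replace $A$ by $A-\frac12I+\phi(z)\phi(z)^T/b(z)$. The Sherman--Morrison formula shows that $\tr A^{-1}=1$ is preserved. Moreover, the conditional mean of $h(z)/b(z)$ is at most $\int h\dmu$. After $4m$ steps, $A$ equals the sum of the rank-one terms minus $mI$ and is still positive definite. The weights $1/(m\,b(z))$ thus have both properties.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

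\begin{proof}[Proof of part {\upshape(i)}]
Let $t=4c_0(c_0+1)(k+1)$. The procedure has three steps.
\begin{enumerate}
\item Run $7k+t$ steps of adaptive sampling, and let $Z$ be the set of points obtained.
\item Compute $k$ leading right singular functions of $f_Z$, and let $Q$ be the projection onto them.
\item Draw $Y$ with density~\eqref{eq:dpp} and compute its snapshots.
\end{enumerate}
It uses at most $8k+t\le Ck$ snapshots. The rank of $f_Z$ is almost surely $|Z|$. If this is less than $k$, we use $|Z|$ in place of $k$ in steps~2 and~3.

If $\tau=0$, then $f_Z=f$ and $\tau_Q=0$, and the claim follows from Lemma~\ref{lem:damped}. Let $\tau>0$. Since $\kappa=1$, the function $f_Z$ is the orthogonal projection of $f$. Therefore $K_f=K_{f_Z}+R$, with $R=K_{r_{7k+t}}$ and $\|R\|\le\err_{7k}$. We apply Lemma~\ref{lem:perturb}, then Lemma~\ref{lem:direction} conditionally on the first $7k$ steps, and finally Lemma~\ref{lem:adaptive}. This gives
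\[
\E(\tau_Q-\tau)\le\frac{4\,\E\big(\err_{7k}^2+\tau\err_{7k}\big)}{t+1}\sum_{j=1}^k\frac1{\lambda_j+\tau}\le\frac{\tau^2}{k+1}\sum_{j=1}^k\frac1{\lambda_j+\tau}.
\]
Since $\Lambda'\le k+1$, identity~\eqref{eq:slack} now yields
\[
\E\,\Lambda(\tau_Q)\le\Lambda(\tau)+(k+1)\,\E(\tau_Q-\tau)\le(k+1)\tau .
\]
Lemma~\ref{lem:damped}, applied conditionally on $Z$, and Minkowski's inequality finish the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:matrix}]
Give $\Omega=\{1,\dots,n\}$ the uniform measure, and let $f(i)$ be vectors with Gram matrix $A$. Then $n\err_f(J)$ is the trace in the statement and $n\tau=\sum_{j>k}\lambda_j(A)$.

Step~1 is a partial Cholesky factorization with $O(k)$ pivots, and the rows of its factor are the coordinates of $f_Z$. Step~2 is a QR factorization of this factor followed by a singular value decomposition of order $O(k)$. Step~3 takes $O(nk^2)$ operations~\cite{CK}. For $A=B^TB$, the diagonal and each column of $A$ cost $O(mn)$ operations.
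\end{proof}

\begin{proof}[Proof of part {\upshape(ii)}]
Set $\alpha=\eps/4$ and $N=\lceil145c_0\kappa^2k/\alpha^2\rceil$. We describe the three steps of the procedure together with their properties.

\emph{Step 1.} Run $7k$ steps of adaptive sampling, at an average cost of at most $7\kappa^2k$ snapshots. Let $Z$ be the set of accepted points. By~\eqref{eq:model} and Lemma~\ref{lem:adaptive},
\[
\E\|\Delta_Z\|_2^2\le c_0\kappa^2\tau .
\]

\emph{Step 2.} Consider the subspace of $L^2(\Omega)$ spanned by the constant function and the coordinates of $f_Z$. Let $\phi=(\phi_1,\dots,\phi_m)^T$ be an orthonormal basis with $\phi_1=1$. Then $m\le8k$. Draw $z_l$ and $\omega_l$ as in Lemma~\ref{lem:barrier}, and compute the snapshots $f(z_l)$. With $\Gamma=\sum_l\omega_l\phi(z_l)\phi(z_l)^T\succeq I$, define the weighted least squares operator
\[
Lh(y)=\sum_l\omega_l\,\big(\phi(y)^T\Gamma^{-1}\phi(z_l)\big)\,h(z_l).
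\]
It satisfies $Lf_Z=f_Z$ and
\[
\|Lh\|_2^2\le\sum_l\omega_l\|Lh(z_l)\|^2\le\sum_l\omega_l\|h(z_l)\|^2 .
\]
The function $\Delta(y)=\Delta_Z(y)+\|f_Z(y)-Lf(y)\|$ is known to the procedure and bounds $\|f(y)-Lf(y)\|$. Put $\delta=\|\Delta\|_2$. Since $f_Z-Lf=L(f_Z-f)$, Lemma~\ref{lem:barrier} gives $\E\|f_Z-Lf\|_2^2\le4\,\E\|\Delta_Z\|_2^2$. Hence
\begin{equation}\label{eq:delta}
\E\,\delta^2\le9c_0\kappa^2\tau .
\end{equation}

\emph{Step 3.} Run the pool procedure with the fixed points $z_l$, so that $n=4m+N+1$, and with
\[
w_l=\alpha\omega_l,\qquad q=\frac12\Big(\frac{\Delta^2}{\delta^2}+\frac{\|\phi\|^2}{m}\Big),\qquad \eta=\frac{\alpha\delta^2}{9c_0\kappa^2n}.
\]
If $\delta=0$, take $q=\|\phi\|^2/m$. The average cost of all three steps is at most $7\kappa^2k+32k+N\le C\kappa^2k/\eps^2$.

We claim that $\pi_i\le\alpha$. Let $x=f(y_i)/\sqrt{(N+1)q(y_i)}$, and approximate $x$ by the weighted snapshots $\sqrt{w_l}f(z_l)$ with the coefficients
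\[
c_l=\sqrt{\frac{\omega_l}{\alpha(N+1)q(y_i)}}\;\phi(y_i)^T\Gamma^{-1}\phi(z_l).
\]
By the choice of $q$, almost surely,
\[
\|c\|^2=\frac{\phi(y_i)^T\Gamma^{-1}\phi(y_i)}{\alpha(N+1)q(y_i)}\le\frac{16k}{\alpha N},\qquad
\Big\|x-\sum_lc_l\sqrt{w_l}f(z_l)\Big\|^2=\frac{\|f(y_i)-Lf(y_i)\|^2}{(N+1)q(y_i)}\le\frac{2\delta^2}{N+1}.
\]
As $N\ge32k$, we have $n\le2(N+1)$ and $k/(n-k+1)\le2k/N$. Lemma~\ref{lem:finite}(ii) thus gives
\[
\pi_i\le\frac{2k}N+\frac{32k}{\alpha N}+\frac{144c_0\kappa^2k}{\alpha N}\le\alpha .
\]

We now apply Lemma~\ref{lem:pool} conditionally on steps~1 and~2, and then average. By~\eqref{eq:delta}, $\E(n\eta)\le\alpha\tau\le\alpha\,d_j(f)^2$ for every $j\le k$. By Lemma~\ref{lem:barrier}, $\E\|h\|_*^2\le(1+4\alpha)\|h\|_2^2$ for every fixed $h$. Minkowski's inequality gives
\[
\big(\E\,\err_g(Y)\big)^{1/2}\le\sqrt{\frac{1+5\alpha}{1-\alpha}}\left(\sqrt{\frac{k+1}{k+1-j}}\,d_j(f)+\sqrt{k+1}\,\|f-g\|_2\right).
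\]
Finally, $(1+5\alpha)/(1-\alpha)\le1+8\alpha\le(1+\eps)^2$, and $j\le k$ was arbitrary.
\end{proof}

The integrals over $\Omega$ can be avoided by working on a random training set. All operations then become finite linear algebra and evaluations of the reduced model, and the number of snapshots does not depend on the size of the set.

\begin{corollary}\label{cor:training}
Draw $n>k$ independent points from $\mu$, and run the procedure of Theorem~\ref{thm:main}(ii) with their empirical measure in place of $\mu$. For every bounded $g$, the error with respect to $\mu$ satisfies
\[
\E\,\err_g(Y)\le\frac{(1+\eps)^3\,n}{n-k}\left(\big(D_k(f)+\sqrt{k+1}\,\|f-g\|_2\big)^2+\frac{k\log(en/k)}{\eps n}\,\|g\|_\infty^2\right).
\]
\end{corollary}

\begin{proof}
This is the standard union bound for sample compression. By scaling, assume $\|g\|_\infty=1$. For a set $S$ of at most $k$ indices, let $\err(S)$ and $\hat\err(S)$ be the true and the empirical squared errors for $g$.

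Given the points in $S$, the squared distances at the other points are independent, lie in $[0,1]$, and have mean $\err(S)$. Since $e^{-\eps x}\le1-(1-e^{-\eps})x$ on $[0,1]$, the variable
\[
X_S=(n-k)(1-e^{-\eps})\,\err(S)-\eps n\,\hat\err(S)
\]
satisfies $\E\,e^{X_S}\le1$. There are at most $(en/k)^k$ sets $S$, so $\E\max_SX_S\le k\log(en/k)$.

Now use $1-e^{-\eps}\ge\eps/(1+\eps)$ and bound the empirical error of the output by Theorem~\ref{thm:main}(ii). The empirical values of $d_j(f)^2$ and $\|f-g\|_2^2$ have means no larger than the true ones, so Minkowski's inequality gives the claim.
\end{proof}

\section{Proofs of Theorems~\ref{thm:iid} and~\ref{thm:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
This is the pool procedure with $q=1$, $\eta=0$ and no fixed points. In this case $\min_jB_j=D_k(f)+\sqrt{k+1}\,\|f-g\|_2$, and the assertion is~\eqref{eq:pool}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
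Let $M=8N$, give $\Omega=\{1,\dots,M\}$ the uniform measure, and let $\cH=\R^M$. Mark a uniformly random set of $j\le k$ points. For a parameter $t\in[0,1]$, put $f(i)=\mathbf e_i$ if $i$ is marked and $f(i)=t\,\mathbf e_i$ otherwise. Then $d_j(f)\le t$.

For $t=1/\kappa$, define a reduced model by
\[
f_Z=f,\quad\Delta_Z=0\quad\text{on }Z,\qquad\qquad f_Z=0,\quad\Delta_Z=1\quad\text{off }Z.
\]
It satisfies~\eqref{eq:model} and reveals nothing about points that have not been evaluated.

List the distinct points in the order in which the procedure evaluates them, followed by the remaining points in increasing order. The positions of the marks in this list form a uniformly random $j$-set. On average, $j/2$ marks lie in the second half of the list. By Markov's inequality, the procedure reaches the second half with probability at most $1/4$. Thus at least $j/4$ marked points remain unevaluated on average, and each contributes $1/M$ to the error. For some choice of the marks,
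\[
\E\,\err_f(Y)\ge\frac j{32N}.
\]

For~(ii), take $t=0$ and $j=k$. For~(i), take $t=1/\kappa$ and $j=\lceil k/2\rceil$. Then $D_k(f)^2\le2/\kappa^2$, so the assumed bound with $g=f$ gives $k/(64N)\le8/\kappa^2$.
\end{proof}

\small
\begin{thebibliography}{99}

\bibitem{ALOVV}
N.~Anari, K.~Liu, S.~Oveis Gharan, C.~Vinzant, and T.-D. Vuong.
Log-concave polynomials IV: approximate exchange, tight mixing times, and near-optimal sampling of forests.
In {\em Proc. STOC}, 2021.

\bibitem{BSS}
J.~Batson, D.~A. Spielman, and N.~Srivastava.
Twice-Ramanujan sparsifiers.
{\em SIAM J. Comput.}, 41(6):1704--1721, 2012.

\bibitem{Binev}
P.~Binev, A.~Cohen, W.~Dahmen, R.~DeVore, G.~Petrova, and P.~Wojtaszczyk.
Convergence rates for greedy algorithms in reduced basis methods.
{\em SIAM J. Math. Anal.}, 43(3):1457--1472, 2011.

\bibitem{CDV}
D.~Calandriello, M.~Derezi\'nski, and M.~Valko.
Sampling from a $k$-DPP without looking at all items.
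In {\em Proc. NeurIPS}, 2020.

\bibitem{CETW}
Y.~Chen, E.~N. Epperly, J.~A. Tropp, and R.~J. Webber.
Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations.
{\em Comm. Pure Appl. Math.}, 78(5):995--1041, 2025.

\bibitem{CK}
A.~Cortinovis and D.~Kressner.
Adaptive randomized pivoting for column subset selection, DEIM, and low-rank approximation, 2024.
arXiv:2412.13992.

\bibitem{DWH}
M.~Derezi\'nski, M.~K. Warmuth, and D.~Hsu.
Unbiased estimators for random design regression.
{\em J. Mach. Learn. Res.}, 23, 2022.

\bibitem{DR}
A.~Deshpande and L.~Rademacher.
Efficient volume sampling for row/column subset selection.
In {\em Proc. FOCS}, pages 329--338, 2010.

\bibitem{DRVW}
A.~Deshpande, L.~Rademacher, S.~Vempala, and G.~Wang.
Matrix approximation and projective clustering via volume sampling.
{\em Theory Comput.}, 2:225--247, 2006.

\bibitem{DV}
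A.~Deshpande and S.~Vempala.
Adaptive sampling and fast low-rank matrix approximation.
In {\em Proc. APPROX--RANDOM}, pages 292--303, 2006.

\bibitem{DC}
M.~Dolbeault and M.~A. Chkifa.
Randomized least-squares with minimal oversampling and interpolation in general spaces.
{\em SIAM J. Numer. Anal.}, 62(4):1515--1538, 2024.

\bibitem{EKN}
E.~N.~W. Epperly, D.~Kressner, and Y.~Nakatsukasa.
Randomized algorithms in numerical linear algebra for scientific computing, 2026.
arXiv:2610.38157.

\bibitem{EZ}
S.~M. Ermakov and V.~G. Zolotukhin.
Polynomial approximations and the Monte-Carlo method.
{\em Theory Probab. Appl.}, 5(4):428--431, 1960.

\bibitem{GS}
V.~Guruswami and A.~K. Sinop.
Optimal column-based low-rank matrix reconstruction.
In {\em Proc. SODA}, pages 1207--1214, 2012.

\bibitem{HK}
S.~Hanneke and A.~Kontorovich.
Stable sample compression schemes: new applications and an optimal SVM margin bound.
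In {\em Proc. ALT}, 2021.

\bibitem{HRS}
J.~S. Hesthaven, G.~Rozza, and B.~Stamm.
{\em Certified reduced basis methods for parametrized partial differential equations}.
Springer, Cham, 2016.

\bibitem{KNU}
D.~Kressner, T.~Ni, and A.~Uschmajew.
On the approximation of vector-valued functions by volume sampling.
{\em J. Complexity}, 86:101887, 2025. arXiv:2304.03212.

\bibitem{NU}
S.~Neumayer and T.~Ullrich.
A sharp bound for sampling widths in the uniform norm: kernel $D$-optimal designs and oversampling, 2026.
arXiv:2609.15556.

\bibitem{Osinsky}
A.~Osinsky.
Close to optimal column approximations with a single SVD, 2023.
arXiv:2308.09068.

\bibitem{RO}
A.~Rezaei and S.~Oveis Gharan.
A polynomial time MCMC method for sampling from continuous determinantal point processes.
In {\em Proc. ICML}, 2019.

\end{thebibliography}

\end{document}
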